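# The limits of statistical inference using SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu, Kyrillidis and Caramanis use averages over segments of a fixed step size SGD run in place of bootstrap replicates. We determine how accurately their procedure recovers the sandwich covariance. Under their assumptions, the worst-case error for step size $\eta$ and segment length $t$ has exact order $1/(t\eta)+\eta\sqrt t$, which is at best $t^{-1/4}$. The lower bound comes from a strongly convex problem on which SGD has no bias, but stores its past noise in the fractional part of $\theta/\eta$. A Lipschitz Hessian of the population risk removes this effect, even if the individual losses are not differentiable. For Lipschitz convex losses with such a risk, the unmodified procedure estimates the population covariance from $n$ observations at rate $n^{-1/3}$. This rate is minimax optimal, while the bootstrap and all one-pass stochastic gradient methods are limited to $n^{-1/4}$.

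## 1 Introduction

Confidence intervals for an $M$-estimator require an estimate of its asymptotic covariance. The bootstrap obtains one by solving the estimation problem on many resampled data sets. Li et al. [1] instead run stochastic gradient descent (SGD) over the data with a fixed step size $\eta$, cut the run into segments of length $t$, and treat the rescaled segment averages as replicates. They bound the resulting covariance error by a multiple of

$$
\sqrt\eta+\sqrt{\frac1{t\eta}+t\eta^2}. \tag{1}
$$

The best step size makes this $t^{-1/6}$. From simulations, they suggest that the terms growing with $\eta$ may be artifacts of the analysis, and that the procedure is about as accurate as the bootstrap. We ask how far both the bound and the comparison can be improved.

**Outline and main contributions:** Section 2 recalls the procedure. Section 3 states three results.

- We find the exact worst-case error under the assumptions of [1]. The term $\sqrt{t\eta^2}$ in (1) is necessary, square root included. Centering, burn-in and discarding iterates do not remove it.
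- For Lipschitz convex losses with a smooth population risk, we show that the procedure reaches error $n^{-1/3}$. The empirical risk may be piecewise linear, so that the empirical Hessian used in [1] does not exist. For the median, this is polynomially more accurate than the bootstrap.
- We show that no estimator improves on $n^{-1/3}$, and that one stochastic gradient per observation is not enough to reach it. Under the fourth-moment assumptions of [1], the minimax rate is exactly $n^{-3/10}$.

Section 4 reviews related work, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Statistical inference for $M$-estimators

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Let $f(\cdot\,;x)$ be a convex loss on $\mathbb R^p$, with a measurable subgradient $g(\theta;x)$. The population risk $F(\theta)=\mathbb E[f(\theta;X)-f(0;X)]$ has minimizer $\theta^\star$. The target is the sandwich covariance

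$$
\Sigma^\star={H^\star}^{-1}G^\star{H^\star}^{-1},\qquad H^\star=\nabla^2F(\theta^\star),\qquad G^\star=\mathbb E[g(\theta^\star;X)g(\theta^\star;X)^\top].
$$

The procedure of [1] runs

$$
\theta_{k+1}=\theta_k-\eta\,g_s(\theta_k),\qquad k\ge1,
$$

where the stochastic gradient $g_s$ uses fresh randomness at each call. On a data set we take $g_s(\theta_k)=g(\theta_k;X_{I_k})$, with $I_k$ independent and uniform on $\{1,\dots,n\}$.

After $b$ burn-in iterates, the procedure averages $R$ segments of length $t$, discarding $d$ iterates between segments:

$$
\bar\theta^{(i)}=\frac1t\sum_{k=1}^t\theta_{b+(i-1)(t+d)+k},\qquad
\widehat\Sigma=\frac tR\sum_{i=1}^R(\bar\theta^{(i)}-\bar\theta)(\bar\theta^{(i)}-\bar\theta)^\top .
$$

Here $\bar\theta$ is the mean of the $\bar\theta^{(i)}$. The matrix $\widehat\Sigma/n$ is the sample covariance of the replicates in [1], with batch size one.

Theorem 1 of [1] treats the objective as a given differentiable convex function $f$ with minimizer $\hat\theta$. Put $\Delta=\theta-\hat\theta$, $H=\nabla^2f(\hat\theta)$ and $G=\mathbb E[g_s(\hat\theta)g_s(\hat\theta)^\top]$. Up to the naming of constants, its assumptions are that, for all $\theta$:

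- **(F)** $\Delta^\top\nabla f(\theta)\ge\alpha\|\Delta\|^2$, $\ \|\nabla f(\theta)\|\le L\|\Delta\|$, $\ \|\nabla f(\theta)-H\Delta\|\le L_2\|\Delta\|^2$, and $\lambda I\preceq H\preceq LI$.
- **(G)** $\mathbb E g_s(\theta)=\nabla f(\theta)$, $\ \mathbb E\|g_s(\theta)\|^4\le A(1+\|\Delta\|^4)$, and $\|\mathbb E[g_s(\theta)g_s(\theta)^\top]-G\|\le A(\|\Delta\|+\|\Delta\|^4)$.

All these constants are positive, and norms are Euclidean or spectral. The symbols $\lesssim$ and $C$ hide factors that depend only on $p$ and on the constants in the assumptions.

## 3 Limits of statistical inference using SGD

### 3.1 Theoretical guarantees and lower bounds

We begin with the sharp form of (1).

**Theorem 1.**

*(a) Assume (F), (G) and $\|\theta_1-\hat\theta\|^2\lesssim\eta$. For sufficiently small $\eta$ and $\eta^{-1}\le t\le\eta^{-2}$, every segment satisfies*

$$
\big\|t\,\mathbb E[(\bar\theta^{(i)}-\hat\theta)(\bar\theta^{(i)}-\hat\theta)^\top]-H^{-1}GH^{-1}\big\|\lesssim\frac1{t\eta}+\eta\sqrt t .
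$$

*(b) There are absolute constants $c,\tau_0>0$ such that, whenever $\tau_0\eta^{-1}\le t\le\eta^{-2}$, there is a one-dimensional problem with the following properties. It satisfies (F) and (G) with absolute constants, $\frac34\le f''\le\frac54$, and $g_s$ is a subgradient of a random convex loss. Started at $\theta_1=\hat\theta=0$, and for all $b,d\ge0$, every segment satisfies*

$$
\mathbb E\bar\theta^{(i)}=0,\qquad t\,\mathbb E(\bar\theta^{(i)})^2\le H^{-1}GH^{-1}-c\Big(\frac1{t\eta}+\eta\sqrt t\Big).
$$

*The same upper bound holds for $\mathbb E\widehat\Sigma$, for every $R$.*

*Discussion.* The theorem covers the whole range in which (1) tends to zero. The bound (1) is sharp for $\eta\ge t^{-2/3}$. For smaller steps it can be improved, and the best worst-case rate in this range is $t^{-1/4}$, at $\eta\asymp t^{-3/4}$. In the example, the procedure underestimates the variance. The example can also be realized by uniform sampling from a finite sum of differentiable convex losses; see Appendix A.3.

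The example exploits the fact that (F) constrains the Taylor expansion only at the optimum. We now require a Lipschitz Hessian near the optimum, but only of the *population* risk:

- **(L1)** Every $f(\cdot\,;x)$ is convex and $K$-Lipschitz.
- **(L2)** On the ball of radius $2r$ about $\theta^\star$, the Hessian $\nabla^2F$ exists, is $L_2$-Lipschitz, and satisfies $\lambda I\preceq\nabla^2F\preceq LI$.

**Theorem 2.** *Assume (L1) and (L2). Run the procedure on $X_1,\dots,X_n$ for at most $n^3$ steps, from a possibly data-dependent point with $\|\theta_1-\theta^\star\|\le r/2$. Suppose that*

$$
n^{-9/10}\le\eta\le n^{-1/10},\qquad \eta^{-1}\le t\le\eta^{-3/2},\qquad b\ge C_0\eta^{-1}\log n,
$$

*for a sufficiently large constant $C_0$. Then, for every $d\ge0$,*

$$
\mathbb E\|\widehat\Sigma-\Sigma^\star\|\lesssim\frac1{t\eta}+\frac1{\sqrt{n\sqrt\eta}}+\frac1{\sqrt R}.
$$

*In particular, $\mathbb E\|\widehat\Sigma-\Sigma^\star\|\lesssim n^{-1/3}$ for*

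$$
\eta=n^{-2/3},\qquad t=b=n,\qquad d=0,\qquad R=\lceil n^{2/3}\rceil . \tag{2}
$$

The expectation is over both the data and the algorithm. The next theorem shows that this rate cannot be improved.

**Theorem 3.** *Let $f(\theta;x)=|\theta-x|$ on $\mathbb R$. Let $\mathcal P$ consist of the laws that satisfy (L2) with $\theta^\star=0$, $r=\frac14$, $\lambda=\frac12$ and $L=L_2=2$.*

*(a) Every estimator $\widetilde\Sigma(X_1,\dots,X_n)$ has $\sup_{\mathcal P}\mathbb E|\widetilde\Sigma-\Sigma^\star|\gtrsim n^{-1/3}$.*

*(b) If the estimator sees only one subgradient $g(\theta_k;X_k)$ per observation, with $\theta_k$ chosen from the earlier replies, then $\sup_{\mathcal P}\mathbb E|\widetilde\Sigma-\Sigma^\star|\gtrsim n^{-1/4}$.*

*(c) Consider instead all convex losses and laws for which $\|\theta^\star\|\le1$ and the pair $(F,g(\cdot\,;X))$ satisfies (F) and (G). For fixed, sufficiently generous constants, the minimax value of $\mathbb E\|\widetilde\Sigma-\Sigma^\star\|$ has exact order $n^{-3/10}$. Adding (L2) does not change this rate.*

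Part (c) shows that the bounded subgradients in Theorem 2 cannot be replaced by bounded fourth moments.

### 3.2 Intuitive interpretation via memory and smoothing

*Memory.* The Ornstein–Uhlenbeck approximation used in [1] suggests that SGD forgets its past in about $1/\eta$ steps. That approximation describes the iterate at scale $\sqrt\eta$, and does not see scale $\eta$.

Suppose each stochastic gradient is an integer plus $\epsilon\sigma_k$, where $\sigma_k=\pm1$ is the main noise and $\epsilon\asymp t^{-1/2}$. Then the fractional part of $\theta_k/\eta$ records $\epsilon\sum_j\sigma_j$ for about $t$ steps. Assumption (F) allows a ripple in $f'$ of height about $\eta$ and period $\eta$, which feeds this record back into the run. The feedback adds a term of size $\eta\sqrt t$ to $\sqrt t\,\bar\theta^{(i)}$. Because this term is correlated with the leading noise, it changes the variance at first order.

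*Smoothing.* The iterates occupy a region of width $h=\sqrt\eta$, and respond to the average curvature over that region. For the median, the region contains about $nh$ kinks of the empirical risk. The curvature is therefore measured with error $h+(nh)^{-1/2}$, as by a kernel density estimator.

Bootstrap replicates are tied to the width $h=n^{-1/2}$, which gives error $n^{-1/4}$. With SGD, the step size selects the width, and (2) selects $h=n^{-1/3}$. Each segment in (2) is one pass through a bootstrap resample. For the median, this single pass gives a better variance estimate than solving the resampled problem exactly.

### 3.3 Quantile and logistic regression

Let the covariate $x$ be bounded, with $\mathbb E[xx^\top]\succ0$.

In quantile regression, $y=x^\top\theta^\star+\varepsilon$, and the loss is $u(\tau-\mathbf 1\{u<0\})$ with $u=y-x^\top\theta$. Assume that, given $x$, the error has $\tau$-quantile zero. Assume also that its density $q(\cdot\mid x)$ is bounded, Lipschitz, and bounded away from zero at the origin, uniformly in $x$. Then

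$$
\nabla^2F(\theta)=\mathbb E\big[q(x^\top(\theta-\theta^\star)\mid x)\,xx^\top\big],
$$

so (L1) and (L2) hold for small $r$.

In logistic regression, assume that $F$ has a finite minimizer. The loss has bounded first three derivatives, and $\nabla^2F$ is positive definite everywhere. Hence (L1) and (L2) hold for every $r$.

**Corollary 1.** *In both models, plain SGD started within $r/2$ of $\theta^\star$ and tuned as in (2) satisfies $\mathbb E\|\widehat\Sigma-\Sigma^\star\|\lesssim n^{-1/3}$.*

For logistic regression, the squared objective of [1] is therefore not needed. Since $\eta\sqrt t=n^{-1/6}$ in (2), this term is indeed absent for that model, as the simulations in [1] suggested.

## 4 Related work

*Connection with lower bounds for averaged SGD:* Constant step size SGD typically has a bias of order $\eta$ [2]. For decreasing steps, Sheshukova et al. [3] and Belomestny, Naumov and Samsonov [4] obtain sharp Gaussian approximation rates of the same shape as Theorem 1. Their analogue of $\eta\sqrt t$ also comes from a shift of the mean. Such a shift contributes only $t\eta^2$ to the second moment, and centering removes it. Our example has mean zero and an error of the larger order $\eta\sqrt t$ in the variance itself. Keslin and Wu [5] control the fluctuations of the Taylor remainder when the sample gradients are Lipschitz in moments. Assumption (G) does not require this.

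*Connection with covariance estimation from SGD:* One-pass batch-means estimators have guaranteed rates approaching $n^{-1/8}$ [6, 7], including for certain nonsmooth problems [8]. Ni and Huo [9] reach rates approaching $n^{-1/4}$ and prove a matching lower bound for SGD trajectories; see also [4, 10]. Theorem 3(b) is a version of that barrier for arbitrary adaptive queries. Theorem 2 passes it by reusing the data. The finite-difference method of [11] also reuses data, but its analysis requires smooth individual losses.

*Connection with bootstrap methods:* For a sample quantile with a smooth positive density, Hall and Martin [12] showed that the bootstrap variance estimator has relative error of exact order $n^{-1/4}$. Faster rates for quantile problems are known through smoothing [13, 14] or smaller resamples [15]. Theorem 3(a) is the classical two-point bound for a Lipschitz density [16], and the estimator in Theorem 3(c) uses numerical derivatives, as in [17]. To our knowledge, the new results are the sharp bound in Theorem 1, the optimality of the unmodified SGD procedure for general Lipschitz convex losses, and the exponent $3/10$.

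*Techniques:* The decomposition in Appendix A.1 follows [18, 1]. Controlling subgradient increments by convexity is in the spirit of Niemiro [19]. Approximating a chain by restarted copies is standard in the theory of functional dependence [20]. Stochastic rounding is familiar from gradient quantization [21].

## 5 Discussion

Our results concern the covariance in fixed dimension. The example in Theorem 1 depends on $(\eta,t)$, so it limits uniform guarantees and need not describe a typical problem. The tuning (2) uses about $n^{5/3}$ subgradients, and we do not claim that this cost is optimal. We also leave open whether the SGD procedure itself attains the rate in Theorem 3(c).

## A Proofs

### A.1 Decomposition of a segment

Number the iterates of a segment $1,\dots,t$, and suppose that

$$
\Delta_{k+1}=(I-\eta H)\Delta_k-\eta(e_k+\psi_k).
$$

Put $M_k=H^{-1}\big(I-(I-\eta H)^{t-k}\big)$. Unrolling the recursion and summing gives

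$$
\frac1{\sqrt t}\sum_{k=1}^t\Delta_k=
\underbrace{\frac{M_0\Delta_1}{\eta\sqrt t}}_{\varphi_1}
-\underbrace{\frac1{\sqrt t}\sum_{k=1}^tM_ke_k}_{\varphi_2}
-\underbrace{\frac1{\sqrt t}\sum_{k=1}^tM_k\psi_k}_{\varphi_3}. \tag{3}
$$

For $\eta L\le1$,

$$
\|M_k\|\le\frac1\lambda,\qquad \frac1t\sum_{k=1}^t\|M_k-H^{-1}\|\le\frac1{\lambda^2t\eta}. \tag{4}
$$

In every application, $e_k$ is the stochastic gradient minus its conditional mean. Thus $\varphi_2$ has mean zero given the history at the start of the segment, and $\mathbb E\varphi_1\varphi_2^\top=0$.

### A.2 Proof of Theorem 1(a)

We rederive the fourth-moment bound, because the recursion printed in Lemma 2 of [1] contracts only under an extra relation between the constants. Expanding $\|\Delta_k-\eta g_s\|^4$ and using Young's inequality gives, for small $\eta$,

$$
\begin{aligned}
\mathbb E[\|\Delta_{k+1}\|^4\mid\theta_k]
&\le(1-4\alpha\eta)\|\Delta_k\|^4+C\eta^2\|\Delta_k\|^2(1+\|\Delta_k\|^2)+C\eta^4(1+\|\Delta_k\|^4)\\
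&\le(1-\alpha\eta)\|\Delta_k\|^4+C\eta^3 .
\end{aligned}\tag{5}
$$

Hence $\mathbb E\|\Delta_k\|^4\lesssim\eta^2$ for all $k$. By (F) and (G), $\|\mathbb E e_ke_k^\top-G\|\lesssim\sqrt\eta$.

Apply (3) and (4) with $\psi_k=\nabla f(\theta_k)-H\Delta_k$. We obtain

$$
\mathbb E\|\varphi_1\|^2\lesssim\frac1{t\eta},\qquad
\|\mathbb E\varphi_2\varphi_2^\top-H^{-1}GH^{-1}\|\lesssim\sqrt\eta+\frac1{t\eta},\qquad
\mathbb E\|\varphi_3\|^2\lesssim t\eta^2 .
$$

The cross term between $\varphi_1$ and $\varphi_2$ vanishes. By Cauchy–Schwarz and $t\eta^2\le1$, the terms involving $\varphi_3$ are $\lesssim\eta\sqrt t$. Finally, $\sqrt\eta\le\eta\sqrt t$. ∎

### A.3 Proof of Theorem 1(b)

We will choose a small constant $a\le1/100$, and then a large $\tau_0$. The hypotheses imply $\eta\le1/\tau_0$ and $t\ge\tau_0^2$. In this proof, $C$ does not depend on $a$, and $o(1)$ tends to zero as $\tau_0\to\infty$ with $a$ fixed, uniformly in all other parameters.

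**The objective.** Let $f'(\theta)=\theta+\rho(\theta)$, where

$$
\rho(\theta)=\frac{a\eta\,\theta^2}{a\eta+\theta^2}\,\sin\frac{2\pi\theta}\eta .
$$

Then $|\rho|\le\min(\theta^2,a\eta)$ and $|\rho'|\le2\pi a+\sqrt{a\eta}\le\frac14$. So (F) holds, with $\hat\theta=0$ and $H=1$.

**The stochastic gradient.** Let $\sigma$, $U$ and $V$ be independent and uniform on $\{\pm1\}$, $[0,1)$ and $\{0,\dots,t-1\}$, respectively. Put

$$
\epsilon=\frac1{2\pi\sqrt t},\qquad m(\theta)=f'(\theta)-\frac\theta{t\eta},\qquad
Q_v(y)=\int_0^y\mathbf 1\{\lfloor s\rfloor\equiv v \bmod t\}\,ds,
$$

and define

$$
g_s(\theta)=(1+\epsilon)\sigma+J(\theta),\qquad J(\theta)=\lfloor m(\theta)+U\rfloor+Q_V(\theta/\eta).
$$

Both terms of $J$ are nondecreasing in $\theta$ and vanish at zero. So $g_s$ is a subgradient of a convex function, and $G=(1+\epsilon)^2$.

The two terms have means $m(\theta)$ and $\theta/(t\eta)$, and each is within one of its mean. Therefore $\mathbb Eg_s=f'$ and $|J|\le|f'|+2$. Since $\theta J\ge0$, we have $\mathbb E|J|=|f'|$, and

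$$
\mathbb Eg_s(\theta)^2-G=\mathbb EJ^2\le(|f'|+2)|f'|\le4|\theta|+4\theta^2 .
$$

This verifies (G). Also, $g_s(-\theta)$ has the law of $-g_s(\theta)$, because $m$ is odd and $Q_v(-y)=-Q_{t-1-v}(y)$. Hence every iterate has mean zero.

**Step 1: the size of the iterates.** If $\mathbb E\theta_k^2\le\eta$, then

$$
\mathbb E\theta_{k+1}^2\le(1-\tfrac32\eta)\eta+\eta^2(G+8\sqrt\eta)\le\eta .
$$

By induction, for all $k$,

$$
\mathbb E\theta_k^2\le\eta,\qquad \mathbb Ee_k^2\le G+8\sqrt\eta,\qquad \mathbb E(e_k-\sigma_k)^2\le\epsilon^2+8\sqrt\eta=o(1). \tag{6}
$$

Let $Y_k=-\eta\sum_{j<k}(1-\eta)^{k-1-j}\sigma_j$. The variables $e_j-\sigma_j$ are martingale differences and $|\rho|\le a\eta$, so $\mathbb E(\theta_k-Y_k)^2=\eta\cdot o(1)$.

For $k\ge1+1/\eta$, the variable $Y_k/\sqrt\eta$ has variance at least $0.4$, and is a sum of independent terms bounded by $\sqrt\eta$. The Berry–Esseen and Chebyshev inequalities give $\mathbb P(|\theta_k|\le a^{1/4}\sqrt\eta)\le Ca^{1/4}+o(1)$. Consequently, for these $k$,

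$$
\Big\|\frac{a\eta}{a\eta+\theta_k^2}\Big\|_{L^2}\le Ca^{1/8}+o(1). \tag{7}
$$

**Step 2: the memory.** Put $y_k=\theta_k/\eta$ and $\chi_k=\mathbf 1\{V_k\equiv\lfloor y_k\rfloor\bmod t\}$. If $\chi_k=0$, then $Q_{V_k}(y_k)$ is an integer. If $\chi_k=1$, it equals $y_k$ modulo one. Thus

$$
y_{k+1}\equiv(1-\chi_k)y_k-\epsilon\sigma_k\pmod1 .
$$

Given the past, $\chi_k$ is Bernoulli$(1/t)$ and independent of $\sigma_k$. So $(\chi_k)$ and $(\sigma_k)$ are independent i.i.d. sequences.

Let $k-T_k$ be the last $j<k$ with $\chi_j=1$, or $1$ if there is none. With $\omega=t^{-1/2}$,

$$
s_k:=\sin(2\pi y_k)=-\sin\Big(\omega\sum_{j=k-T_k}^{k-1}\sigma_j\Big).
$$

Fix $1\le j<k$ with $k-j\le t$. Then

$$
\mathbb P(k-j\le T_k\le2t)\ge(1-1/t)^{t-1}-(1-1/t)^{2t}\ge e^{-1}-e^{-2}>\tfrac15 .
$$

Moreover, $\sin\omega\ge\omega/2$ and $(\cos\omega)^{2t}\ge\frac14$. Conditioning on $T_k$ gives

$$
\mathbb E[\sigma_js_k]=-\sin\omega\;\mathbb E\big[(\cos\omega)^{T_k-1}\mathbf 1\{T_k\ge k-j\}\big]\le-\frac1{40\sqrt t}. \tag{8}
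$$

For $j\ge k$, this expectation is zero.

**Step 3: the variance of a segment.** Apply (3) to any segment, with $\psi_k=\rho(\theta_k)$. Here $0\le M_k\le1$, and

$$
\frac1t\sum_kM_k^2\le1-\frac{2(1-e^{-t\eta})}{t\eta}+\frac1{t\eta(2-\eta)}\le1-\frac{1.4}{t\eta}.
$$

By (6), $\mathbb E\varphi_1^2\le1/(t\eta)$. Since $G\ge1$,

$$
\mathbb E(\varphi_1-\varphi_2)^2\le G-\frac{0.4}{t\eta}+8\sqrt\eta .
$$

Put $\zeta=\eta\sqrt t\le1$. We have $|\varphi_3|\le a\zeta$, so $\mathbb E\varphi_3^2\le a^2\zeta$. Both $|\mathbb E\varphi_1\varphi_3|$ and $\sqrt\eta=\zeta/\sqrt{t\eta}$ are $a\zeta\cdot o(1)$.

It remains to bound $\mathbb E\varphi_2\varphi_3$. Define

$$
\varphi_2'=\frac1{\sqrt t}\sum_kM_k\sigma_k,\qquad \varphi_3'=\frac{a\eta}{\sqrt t}\sum_kM_ks_k .
$$

Then $\|\varphi_2'\|_{L^2}\le1$, and (6) gives $\|\varphi_2-\varphi_2'\|_{L^2}=o(1)$. The bound (7) applies to all but an $o(1)$ fraction of the segment, so $\|\varphi_3-\varphi_3'\|_{L^2}\le a\zeta(Ca^{1/8}+o(1))$.

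By (8), every term in the expansion of $\mathbb E\varphi_2'\varphi_3'$ is nonpositive. There are at least $t^2/10$ pairs $j<k\le t/2$, and each has $M_jM_k\ge\frac14$. Hence $\mathbb E\varphi_2'\varphi_3'\le-a\zeta/1600$. Altogether,

$$
t\,\mathbb E(\bar\theta^{(i)})^2\le G-\frac{0.4}{t\eta}-a\zeta\Big(\frac1{800}-Ca^{1/8}-o(1)\Big).
$$

Choose $a$, and then $\tau_0$, so that the bracket is at least $1/1600$. Centering can only decrease a sum of squares, so the same bound holds for $\mathbb E\widehat\Sigma$. ∎

**A finite-sum version.** Split $[0,1)$ into $N$ equal intervals. Replace $\lfloor m(\theta)+U\rfloor$ by the average of $\lfloor m(\theta)+u\rfloor$ over the interval containing $U$. The new $g_s$ is chosen uniformly from $2tN$ continuous nondecreasing functions with average $f'$, and the verification of (G) is unchanged. At each step, it agrees with the old $g_s$ except with probability at most $1/N$. In a run of given length, the iterates are bounded uniformly in $N$. The variance bound therefore holds, with $c/2$, for large $N$.

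### A.4 Proof of Theorem 2

Assume that $\theta^\star=0$ and that $n$ is large. Write $H=H^\star$, and let $\mathbb B$ be the closed ball of radius $r$. Since $\mathbb Eg(\theta;X)$ is a subgradient of $F$, it equals $\nabla F(\theta)$ on $\mathbb B$. Define

$$
\bar g(\theta)=\frac1n\sum_ig(\theta;X_i),\qquad \xi_i(\theta)=g(\theta;X_i)-\nabla F(\theta),\qquad \xi=\frac1n\sum_i\xi_i .
$$

Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$. All variables whose moments enter the error bound are bounded by a fixed power of $n$. Negligible events can therefore be ignored in those moments.

We first show that convexity makes the subgradients Lipschitz on average.

**Lemma 1.** *For $z\in\mathbb B$ and $s>0$, there is a function $0\le W_{z,s}\le2K$ with $\mathbb EW_{z,s}(X)\lesssim s$, such that $\|g(\theta;x)-g(z;x)\|\le W_{z,s}(x)$ whenever $\|\theta-z\|\le s$.*

*Proof.* If $2s\sqrt p>r$, take $W_{z,s}=2K$. Otherwise, consider the nonnegative convex function

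$$
B(y)=f(z+y;x)-f(z;x)-g(z;x)^\top y .
$$

For $\|y\|\le s$ and a unit vector $u$,

$$
s\,u^\top\big(g(z+y;x)-g(z;x)\big)\le B(y+su)-B(y)\le\sum_vB(v).
$$

Here $v$ ranges over the $2p$ points of norm $2s\sqrt p$ on the coordinate axes, whose convex hull contains $y+su$. By (L2), $\mathbb EB(v)\le L\|v\|^2/2$. Take $W_{z,s}=\min\{2K,\,s^{-1}\sum_vB(v)\}$. ∎

For $S\subseteq\{1,\dots,n\}$, put

$$
\Gamma_S(z,s)=\sup_{\theta\in\mathbb B,\ \|\theta-z\|\le s}\Big\|\sum_{i\in S}\big(\xi_i(\theta)-\xi_i(z)\big)\Big\| .
$$

**Lemma 2.** *Fix $S$, $z\in\mathbb B$, $s\ge1/n$ and $u\ge1$. With probability at least $1-e^{-u}$,*

$$
\Gamma_S(z,s)\le Cu\big(\sqrt{|S|s}+\log^2n\big).
$$

*Proof.* We may assume $s\le2r$. Let $s_j=2^{-j}s$, and let $J\lesssim\log n$ be the first index with $s_J\le1/n$. Choose $s_j$-nets $\mathcal N_j$ of the set in the supremum, with $\mathcal N_0=\{z\}$ and $|\mathcal N_j|\le(3\cdot2^j)^p$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

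Along such a link, the increments of the $\xi_i$ are independent, centered and bounded. By Lemma 1, their second moments are $\lesssim s_j$. Apply Bernstein's inequality to each coordinate and take a union bound. Except with probability $2^{-j-1}e^{-u}$, the sum along every link at level $j$ has norm at most

$$
C\big(\sqrt{|S|s_j(u+j)}+u+j\big).
$$

Similarly, except with probability $e^{-u}/2$, we have $\sum_{i\in S}W_{y,s_J}(X_i)\le C(u+J)$ for all $y\in\mathcal N_J$. Together with $|S|Ls_J\le L$, this bounds the last step from $\mathcal N_J$ to $\theta$. Summing over the levels proves the lemma. ∎

Put $\ell=\log^5n$. Apply Lemma 2 with $u=\log^2n$, and take a union bound over dyadic radii and a $1/n$-net of centers. For each fixed $S$, outside an event that is negligible uniformly in $S$,

$$
\Big\|\sum_{i\in S}\big(\xi_i(\theta)-\xi_i(z)\big)\Big\|\le\ell\big(\sqrt{|S|\,\|\theta-z\|}+1\big)\quad\text{for all }\theta,z\in\mathbb B. \tag{9}
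$$

The same union bound and Bernstein's inequality give $\frac1n\sum_iW_{z,s}(X_i)\le Cs+\ell/n$ for these centers and radii. By Hoeffding's inequality, $\bar g(0)$ and $\frac1n\sum_ig(0;X_i)g(0;X_i)^\top-G^\star$ have norm at most $\ell/\sqrt n$, again outside a negligible event.

Let $G_n(\theta)$ be the covariance of $g(\theta;X_I)$ given the data. Since $\ell^2/n=o(\eta)$, these bounds yield an event $\mathcal E$, depending only on the data and with negligible complement, on which the following hold for all $\theta,z\in\mathbb B$:

$$
\begin{gathered}
\|\xi(\theta)\|\le\sqrt\eta,\qquad \|\xi(\theta)-\xi(z)\|\le\sqrt{\eta\|\theta-z\|}+\eta,\\
\frac1n\sum_i\|g(\theta;X_i)-g(z;X_i)\|\lesssim\|\theta-z\|+\eta,\qquad \|G_n(\theta)-G^\star\|\lesssim\|\theta\|+\sqrt\eta .
\end{gathered}\tag{10}
$$

For the analysis, we consider SGD with projection onto $\mathbb B$. The next lemma shows that it concentrates at scale $\sqrt\eta$, and forgets its starting point down to scale $\eta$.

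**Lemma 3.** *Fix data in $\mathcal E$, and put $c_1=\lambda/(4K^2)$. Two projected chains $\vartheta_k,\vartheta_k'$ that start in $\mathbb B$ and use the same indices satisfy*

$$
\mathbb E e^{c_1\|\vartheta_k\|^2/\eta}\le C\exp\big(c_1(1-\lambda\eta/2)^k\|\vartheta_0\|^2/\eta\big),
$$

$$
\mathbb E\|\vartheta_k-\vartheta_k'\|^2\le e^{-\lambda\eta k}\|\vartheta_0-\vartheta_0'\|^2+C\eta^2 .
$$

*Proof.* Projection is nonexpansive. By (L2) and (10),

$$
\|\vartheta_{k+1}\|^2\le(1-\lambda\eta)\|\vartheta_k\|^2+C\eta^2-2\eta\,\vartheta_k^\top e_k .
$$

For $0\le\gamma\le c_1/\eta$, Hoeffding's lemma now gives

$$
\mathbb E\big[e^{\gamma\|\vartheta_{k+1}\|^2}\mid\vartheta_k\big]\le\exp\big(\gamma(1-\lambda\eta/2)\|\vartheta_k\|^2+C\gamma\eta^2\big).
$$

Iterating backwards from $\gamma=c_1/\eta$ proves the first claim.

For $D_k=\|\vartheta_k-\vartheta_k'\|$, (10) and Young's inequality give

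$$
\begin{aligned}
\mathbb E[D_{k+1}^2\mid\vartheta_k,\vartheta_k']
&\le(1-2\lambda\eta)D_k^2+2\eta D_k\big(\sqrt{\eta D_k}+\eta\big)+C\eta^2(D_k+\eta)\\
&\le(1-\lambda\eta)D_k^2+C\eta^3 .
\end{aligned}
$$

This proves the second claim. ∎

From now on, $\vartheta_k$ is the projected chain started at $\theta_1$. For data in $\mathcal E$, Lemma 3 gives $\mathbb P(\|\vartheta_k\|>3r/4)\le C\exp(-5c_1r^2/(16\eta))$. Hence, outside a negligible event, the projection never acts and $\vartheta_k=\theta_k$ throughout the run.

Let $\vartheta_k^{[m]}$ be the state at time $k$ of the projected chain restarted from $0$ at time $k-m$, with the same indices. By Lemma 3, $\vartheta_k^{[m]}/\sqrt\eta$ has bounded moments of every order. So does $\vartheta_k/\sqrt\eta$ for $k\ge b/2$, when $C_0$ is large.

Define

$$
\phi(\theta)=\bar g(\theta)-\bar g(0)-H\theta,\qquad \delta=\sqrt\eta+(n\sqrt\eta)^{-1/2}.
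$$

The remainder $\phi$ may be discontinuous, and it depends on the same data as the iterates. We handle this by using that a restarted chain has seen only a few observations.

**Lemma 4.** *Let $z=\vartheta_k^{[m]}$ with $m\lesssim\eta^{-1}\log n$. Let $\theta$ be any random point of $\mathbb B$ with $\mathbb E\|\theta\|^6\lesssim\eta^3$ and $\mathbb E\|\theta-z\|^2\le h^2$, where $h\ge\eta$. Then*

$$
\mathbb E\|\phi(\theta)-\phi(z)\|^2\lesssim(\eta^{3/2}+1/n)\,h\le\sqrt\eta\,\delta^2h .
$$

*Proof.* Put $D=\|\theta-z\|$. By (L2),

$$
\|\nabla F(\theta)-\nabla F(z)-H(\theta-z)\|^2\le L_2^2(\|\theta\|+\|z\|)^2D^2\le L_2^2(\|\theta\|+\|z\|)^3D .
$$

By Cauchy–Schwarz, the expectation is $\lesssim\eta^{3/2}h$.

It remains to show that $\sum_i(\xi_i(\theta)-\xi_i(z))$ has second moment $\lesssim nh$. Let $S=\{I_{k-m},\dots,I_{k-1}\}$, a set independent of the data. By (9), the terms with $i\in S$ contribute $\lesssim\ell^2(mh+1)\lesssim nh$.

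For the other terms, condition on the indices and on $(X_i)_{i\in S}$. This fixes $z$ and leaves the remaining observations i.i.d. Since $\sqrt{nh}\ge\log^2n$, Lemma 2 shows that the variables

$$
\Lambda_j=\frac{\Gamma_{S^c}(z,2^jh)}{\sqrt{2^jnh}},\qquad j\ge0,
$$

are uniformly bounded in $L^8$. Hence so is $\Lambda=\sum_j2^{-j/4}\Lambda_j$. Taking the least $j\ge0$ with $2^jh\ge D$, we obtain

$$
\Big\|\sum_{i\notin S}\big(\xi_i(\theta)-\xi_i(z)\big)\Big\|^2\le nh\,\Lambda^2(1+2D/h)^{3/2}.
$$

Hölder's inequality with exponents $4$ and $4/3$ bounds the expectation by $Cnh$. ∎

**Lemma 5.** *There is a vector $\mu$, depending only on the data, with $\mathbb E\|\mu\|^2\lesssim\eta\delta^2$ and the following property. On every segment, the choice $\psi_k=\phi(\vartheta_k)-\mu$ in (3) gives $\mathbb E\|\varphi_3\|^2\lesssim\delta^2$.*

*Proof.* Put $m_j=j\lceil1/\eta\rceil$ and $J=\lceil\lambda^{-1}\log n\rceil$. For large $C_0$, we have $m_J\le b/2$. Since $\phi(0)=0$,

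$$
\phi(\vartheta_k)=\sum_{j=0}^{J-1}Y_{k,j}+Y_k',
$$

where

$$
Y_{k,j}=\phi(\vartheta_k^{[m_{j+1}]})-\phi(\vartheta_k^{[m_j]}),\qquad Y_k'=\phi(\vartheta_k)-\phi(\vartheta_k^{[m_J]}).
$$

At time $k-m_j$, the two chains in $Y_{k,j}$ have mean squared distance $\lesssim\eta$. By Lemma 3, at time $k$ it is $\lesssim\eta e^{-\lambda j}+\eta^2$. For the chains in $Y_k'$, it is $\lesssim\eta^2$. Lemma 4 therefore gives

$$
\mathbb E\|Y_{k,j}\|^2\lesssim\eta\delta^2\big(e^{-\lambda j/2}+\sqrt\eta\big),\qquad \mathbb E\|Y_k'\|^2\lesssim\eta^{3/2}\delta^2 .
$$

Write $\mathbb E_X$ for expectation given the data, and set

$$
\mu=\mathbb E_X\phi(\vartheta_k^{[m_J]})=\sum_j\mathbb E_XY_{k,j}.
$$

This vector does not depend on $k$. Lemma 4, with $m=0$ and $h\asymp\sqrt\eta$, gives $\mathbb E\|\mu\|^2\lesssim\eta\delta^2$.

Given the data, $Y_{k,j}$ and $Y_{k',j}$ are independent when $|k-k'|\ge m_{j+1}$. Summing over a segment,

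$$
\mathbb E\Big\|\frac1{\sqrt t}\sum_kM_k(Y_{k,j}-\mathbb E_XY_{k,j})\Big\|^2
\lesssim m_{j+1}\max_k\mathbb E\|Y_{k,j}\|^2
\lesssim(j+1)\,\delta^2\big(e^{-\lambda j/2}+\sqrt\eta\big).
$$

The square roots of these bounds sum to at most $C\delta(1+J^{3/2}\eta^{1/4})\lesssim\delta$. Finally,

$$
\mathbb E\Big\|\frac1{\sqrt t}\sum_kM_kY_k'\Big\|^2\lesssim t\eta^{3/2}\delta^2\le\delta^2 .
$$

Minkowski's inequality completes the proof. ∎

**Completing the proof of Theorem 2.** Put $\tilde\theta=-H^{-1}(\bar g(0)+\mu)$. Then $\mathbb E\|\tilde\theta\|^2\lesssim\eta$, and

$$
\bar g(\theta)=H(\theta-\tilde\theta)+\phi(\theta)-\mu .
$$

Outside a negligible event, (3) therefore applies with $\Delta_k=\vartheta_k-\tilde\theta$. It gives

$$
Z_i:=\sqrt t\,(\bar\theta^{(i)}-\tilde\theta)=Z_i'-\varphi_3^{(i)},\qquad Z_i'=\varphi_1^{(i)}-\varphi_2^{(i)}.
$$

Let $\mathcal G_i$ be generated by the data and the indices used before segment $i$. The vector $\varphi_1^{(i)}$ is $\mathcal G_i$-measurable, with second moment $\lesssim1/(t\eta)$. Given $\mathcal G_i$, the vector $\varphi_2^{(i)}$ is centered, and has bounded fourth moment by Azuma's inequality. The conditional covariance of $e_k$ is $G_n(\vartheta_k)$, so (4) and (10) give

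$$
\mathbb E\big\|\mathbb E[Z_i'Z_i'^\top\mid\mathcal G_i]-\Sigma^\star\big\|\lesssim\sqrt\eta+\frac1{t\eta}.
$$

The matrices $Z_i'Z_i'^\top-\mathbb E[Z_i'Z_i'^\top\mid\mathcal G_i]$ are martingale differences with bounded mean squared Frobenius norm. Their average has expected norm $\lesssim R^{-1/2}$.

By Lemma 5 and Cauchy–Schwarz, $\mathbb E\|Z_iZ_i^\top-Z_i'Z_i'^\top\|\lesssim\delta$. The mean $\bar Z$ of the $Z_i$ satisfies $\mathbb E\|\bar Z\|^2\lesssim1/(t\eta)+1/R+\delta^2$. Since $\widehat\Sigma=\frac1R\sum_iZ_iZ_i^\top-\bar Z\bar Z^\top$,

$$
\mathbb E\|\widehat\Sigma-\Sigma^\star\|\lesssim\frac1{t\eta}+\delta+\frac1{\sqrt R}.
$$

The condition $t\le\eta^{-3/2}$ gives $\sqrt\eta\le1/(t\eta)$, and the theorem follows. ∎

### A.5 Proof of Theorem 3

We use Le Cam's two-point bound [16]. If two laws of the observations have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator has expected error at least a constant times the distance between the two targets.

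Fix an even, $1$-Lipschitz function $\beta$ supported on $[-1,1]$, with $\int\beta=0$, $|\beta|\le\frac14$ and $\beta(0)>0$. We may assume that $n$ is large, so that $h\le\frac14$ below.

**(a)** Let $P_0$ and $P_1$ have densities $\frac12$ and $\frac12+h\beta(x/h)$ on $[-1,1]$. Since $F''$ is twice the density, both laws belong to $\mathcal P$. Their targets are $1$ and $(1+2h\beta(0))^{-2}$, which differ by order $h$. Also,

$$
\mathrm{KL}(P_1\|P_0)\le2h^3\int\beta^2\le h^3/4 .
$$

Take $h=n^{-1/3}$.

**(b)** Use the same pair. The reply at $\theta$ is a sign, equal to $+1$ with probability $P_j(X<\theta)$. The two probabilities agree for $|\theta|\ge h$. Otherwise, they lie in $[\frac14,\frac34]$ and differ by at most $h^2$. By the chain rule, the transcripts have divergence at most $Cnh^4$. Take $h$ to be a small multiple of $n^{-1/4}$.

**(c)** Put $h=n^{-3/10}$.

*Lower bound.* It suffices to treat $p=1$, since further coordinates can be given a fixed quadratic loss. Let $X=(w,y)$ and $f(\theta;X)=\theta^2/2+w|\theta-y|$. Define $P_0$ as follows:

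- on $\{w=h^{-1/3}\}$, it has density $h^{1/3}/4$ in $y$ for $|y|\le h$;
- on $\{w=1\}$, it has density $1/4$ in $y$ for $h<|y|\le1$;
- the remaining mass is at $(0,0)$.

To obtain $P_1$, multiply the first density by $1+h\beta(y/h)$.

Under both laws, $\theta^\star=0$, $\mathbb Ew^4\le1$, and $G^\star=\mathbb Ew^2\ge\frac14$ has the same value. On $(-1,1)$, the second derivatives of the two risks are $\frac32$ and $\frac32+\frac12h\beta(\theta/h)$. Outside $[-1,1]$, both equal $1$. Moreover, $|\mathbb Eg(\theta;X)^2-G^\star|\le\theta^2+2|\theta|$.

Thus (F), (G) and (L2) hold with absolute constants, and the targets differ by order $h$. The divergence of the samples is at most $\frac14nh^{10/3}\int\beta^2\le\frac12$.

*Upper bound.* Run SGD from zero, with step size $h^2$, once through the first half of the sample. By (5), its last iterate $\check\theta$ satisfies $\mathbb E\|\check\theta-\theta^\star\|^4\lesssim h^4$.

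Let $u_1,\dots,u_p$ be the coordinate vectors. On the second half of the sample, average

$$
\frac{g(\check\theta+hu_j;X_i)-g(\check\theta;X_i)}h\qquad\text{and}\qquad g(\check\theta;X_i)g(\check\theta;X_i)^\top
$$

to obtain the $j$th column of $\widetilde H$ and the matrix $\widetilde G$, respectively.

Condition on $\check\theta$, and put $s=h+\|\check\theta-\theta^\star\|$. By (F), each column has bias $\lesssim s^2/h$.

The convexity argument of Lemma 1, applied at $z=\theta^\star$ without truncation, needs only $F(\theta^\star+v)-F(\theta^\star)\le L\|v\|^2/2$, which follows from (F). It shows that the difference $V=g(\check\theta+hu_j;X)-g(\check\theta;X)$ has $\mathbb E\|V\|\lesssim s$. By Hölder's inequality and (G),

$$
\mathbb E\|V\|^2\le(\mathbb E\|V\|)^{2/3}(\mathbb E\|V\|^4)^{1/3}\lesssim s^{2/3}+s^2 .
$$

Averaging over $\check\theta$, and using (G) for $\widetilde G$, gives

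$$
\mathbb E\|\widetilde H-H^\star\|\lesssim h+\frac{h^{1/3}}{h\sqrt n}\lesssim h,\qquad
\mathbb E\|\widetilde G-G^\star\|\lesssim h+n^{-1/2}\lesssim h .
$$

Project $\widetilde H$, in Frobenius norm, onto the convex set of symmetric matrices with spectrum in $[\lambda,L]$. This does not increase its Frobenius distance to $H^\star$. The estimator $\widetilde H^{-1}\widetilde G\widetilde H^{-1}$ then has expected error $\lesssim h=n^{-3/10}$. ∎
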